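\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times,amsmath,amssymb,amsthm,enumerate}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algo}{Algorithm}
\numberwithin{equation}{section}

\newcommand{\cH}{\mathcal H}
\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cD}{\mathcal D}
\newcommand{\cF}{\mathcal F}
\newcommand{\F}{\mathbb F}
\newcommand{\E}{\mathbf E}
\renewcommand{\Pr}{\mathbf{Pr}}
\newcommand{\eps}{\varepsilon}
\newcommand{\sse}{\subseteq}
\newcommand{\indic}[1]{\mathbf 1\{#1\}}
\newcommand{\mQ}{m_{\cQ}}
\DeclareMathOperator{\depth}{depth}
\DeclareMathOperator{\dis}{dis}
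\DeclareMathOperator{\DS}{DS}

\title{The Worst-Case Sample Complexity of\\ PAC Learning with Query Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In PAC learning with query feedback, the learner may ask about each example
only whether its label lies in one set from a prescribed family. For query
dimension $D$, $K$ labels and constant confidence, Hutton, Melrod and Shao
bounded the sample complexity between $\Omega(D/\eps)$ and
$O(D^2\log^4K/\eps)$. We determine its worst-case value up to a constant
factor. With $\kappa=\log K/\log D$, it is
$\Theta(D^2\kappa\log(2+\kappa)/\eps)$ throughout the range
$D^{100}\le K\le2^D$, and the upper bound also holds for smaller $K$. When the
number of labels is unrestricted, the worst case is $\Theta(D^3/\eps)$. The
upper bound saves a factor of order at least $\log^3K$, and the lower bound
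shows that the last power of $\log K$ cannot be reduced.
\end{abstract}

\section{Introduction}\label{sec:intro}

A multiclass learner ordinarily sees the label of every training example.
With bandit feedback it can only test one label per example
\citep{daniely2011}. \citet{hms} recently introduced a more general model,
called \emph{query feedback}. A family $\cQ$ of subsets of the label space is
given, and for each example the learner picks one of these sets and is told
whether the label belongs to it. The labels come from an unknown member of a
class $\cH$. The quantity of interest is the number $\mQ(\cH;\eps,\delta)$ of
examples needed to reach error $\eps$ with probability $1-\delta$.

\citet{hms} defined the \emph{query dimension} $D=D_{\cQ}(\cH)$ and proved
that, with $K$ labels,
\begin{equation}\label{eq:old}
  \Omega\!\left(\frac{D+\log(1/\delta)}{\eps}\right)
  \le \mQ(\cH;\eps,\delta)\le
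  O\!\left(\frac{D^2\log^4K+D\log^3K\,\log(1/\delta)}{\eps}\right),
\end{equation}
where the lower bound needs a mild non-triviality assumption. They asked
whether the dependence on $D$ is linear for every query family, and which of
the logarithmic factors are needed.

These logarithms can be large. A class of query dimension $D$ may use as many
as $2^D$ labels at a single instance, and for $K=2^D$ the two sides of
\eqref{eq:old} are of order $D/\eps$ and $D^6/\eps$. The exponent of $D$ and
the dependence on $K$ therefore have to be studied together.

\begin{center}
\emph{How many examples can a learning problem with query dimension $D$\\
and $K$ labels require?}
\end{center}

We answer this question up to a constant factor whenever $K\ge D^{100}$. The
answer rises from $D^2/\eps$ for polynomially many labels to $D^3/\eps$ for
exponentially many.

\section{Overview and Main Results}\label{sec:overview}

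Throughout, $\log$ has base two and implicit constants are absolute. Let
$M(D,K;\eps,\delta)$ be the supremum of $\mQ(\cH;\eps,\delta)$ over all pairs
$(\cH,\cQ)$ with query dimension at most $D$ and at most $K$ labels. Put
\begin{equation}\label{eq:psi}
  \kappa:=\frac{\log K}{\log D},
  \qquad
  \Psi(D,K):=D^2\,\kappa\log(2+\kappa).
\end{equation}

\paragraph{Sample-complexity bounds.}
The function $\Psi$ is the worst-case rate.

\begin{theorem}[Worst-case sample complexity]\label{thm:main}
Let $D\ge2$ and $2\le K\le2^D$ be integers, and let $0<\eps,\delta\le1/8$. Then
\[
  M(D,K;\eps,\delta)
  =O\!\left(\frac{\Psi(D,K)+D\log K\,\log(1/\delta)}{\eps}\right).
\]
If $D$ exceeds an absolute constant and $K\ge D^{100}$, then also
$M(D,K;\eps,\delta)=\Omega(\Psi(D,K)/\eps)$.
\end{theorem}

The two bounds match whenever $\log(1/\delta)\le D\log(2+\kappa)/\log D$. Since
$\Psi=O(D^2\log K)$, the two terms of the upper bound in \eqref{eq:old} improve
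by factors of order at least $\log^3K$ and $\log^2K$. The table gives the
coefficient of $1/\eps$ at constant confidence. Its constants may depend on
the fixed exponents $c$ and $a$.

\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|cc|c}
number of labels & lower bound \eqref{eq:old} & upper bound \eqref{eq:old}
 & Theorem~\ref{thm:main}\\ \hline
$K=D^c$, $c\ge100$ & $D$ & $D^2\log^4D$ & $\Theta(D^2)$\\
$K=D^{\log D}$ & $D$ & $D^2\log^8D$ & $\Theta(D^2\log D\log\log D)$\\
$K=2^{D^a}$, $0<a\le1$ & $D$ & $D^{2+4a}$ & $\Theta(D^{2+a})$
\end{tabular}
\end{center}

The first row rules out a general bound of the form
$D\,\mathrm{polylog}(K)/\eps$. By the last row, a general bound
$O(D^2\log^pK/\eps)$ holds at constant confidence exactly when $p\ge1$.

\paragraph{Arbitrary label spaces.}
Our upper bound counts only the labels that occur at a single instance, and
there are at most $2^D$ of those. This gives a tight bound in terms of the
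dimension alone.

\begin{corollary}[Cubic rate]\label{cor:cubic}
Every pair $(\cH,\cQ)$ of query dimension at most $D$ satisfies
\[
  \mQ(\cH;\eps,\delta)=O\!\left(\frac{D^3+D^2\log(1/\delta)}{\eps}\right),
  \qquad 0<\eps,\delta\le1/8.
\]
For every sufficiently large $D$, some such pair requires $\Omega(D^3/\eps)$
examples.
\end{corollary}

\subsection{Overview of the proof of Theorem~\ref{thm:main}}

It helps to read $\Psi$ as the product
\[
  (D\log K)\cdot\frac{D\log(2+\kappa)}{\log D}.
\]
An unexpected response arrives once in about $D\log K$ rounds and carries about
$\log D$ bits. There are about $D\log(2+\kappa)$ bits to learn.

\paragraph{Lower bound.}
We build one class that attains all three quantities. The query dimension
measures progress by counting labels, so it does not detect that a very
non-uniform label distribution can be harder than every uniform one. We spread
the mass evenly over $\Theta(\log K)$ levels of geometrically growing size. A
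query then has mass $\Theta(1/(D\log K))$, although $O(D)$ queries cover half
of any set of labels. Every label also carries a key, which is the same at all
instances. Knowing the key unlocks arbitrary queries, and this makes witnesses
on two or more instances cheap. Finally, the labels are linear hashes of
$\Theta(\log(2+\kappa))$ blocks of $\Theta(D)$ bits. The hash lengths decrease
geometrically, so that no witness is charged for more than $O(D)$ bits. We show
that for $\Omega(\Psi)$ rounds the responses are close to independent coin
flips, and hence the key stays hidden.

\paragraph{Upper bound.}
The learner repeatedly halves the error of a classifier. It first collects
instances on which the classifier is seen to be wrong, and runs a list learner
on every possible labeling of every small subsample. This yields a finite
family of list-valued experts, one of which is accurate. A growth bound for the
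query dimension shows that the family has only $O(D\log(2+\kappa))$ bits of
entropy at constant confidence.

Two multiplicative-weights procedures then run together. The first keeps
weights on the labels at each instance, and their majority responses select a
path in a decision tree. The second asks random queries on that path. When a
response contradicts the majority, it multiplies by about $D^{1/8}$ the weight
of every expert that anticipated it. Rewards of this size are affordable only
if the total weight of the experts grows slowly. To ensure this, we train the
label weights on the queries at which the experts expect a contradiction. That
training is a binary learning problem of lower-order cost.

\section{Related Work}\label{sec:related}

\paragraph{Query and bandit feedback.}
The closest work is that of \citet{hms}. The model, the dimension and the bound
on identification depth are theirs, as is the idea of running a binary learner
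on instance--query pairs. Their algorithm halves a candidate list $\log K$
times and pays for the errors of every step, whereas ours averages errors over
its phases. For singleton queries, \citet{bds} proved that the sample
complexity is linear in the dimension up to logarithmic factors. \citet{zyw}
sharpened that bound and showed that the dimension can multiply
$\log(1/\delta)$. Their affine multiplexer, like our hard class, attaches a
hidden global index to a linear function of the instance. Its role there is to
raise the price of high confidence. Placing most of the probability on an
uninformative instance is a standard device, used in all three papers.

\paragraph{Multiclass and list learning.}
\citet{cp} characterized list learnability by the $\ell$-DS dimension. Our
growth bound applies the spanning lemma of \citet{sauer} at many values of
$\ell$, and our experts are produced by the optimal list learner of
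\citet{pab}. Running a realizable learner on all labelings of a sample is the
covering method of \citet{hklm}. \citet{cohen} run multiplicative weights over
a finite cover to reduce the label space in agnostic learning.

\paragraph{Exact learning, covering and hashing.}
Testing the majority response along a short certificate, and gaining a
logarithmic factor because an unexpected answer is very informative, is an idea
from exact learning with membership queries \citep{hegedus}. The analysis of
our label weights is that of weighted majority \citep{lw}. The gap between
uniform and weighted covering in our lower bound parallels the gap between the
Hall ratio and the fractional chromatic number \citep{dow,steiner}, though we
use no result about graphs. The collision computation in
Lemma~\ref{lem:coins} is the one behind the leftover hash lemma \citep{ill}.

\section{Model}\label{sec:model}

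We use the model of \citet{hms}. The learner knows an instance space $\cX$, a
finite label space $\cY$, a nonempty class $\cH\sse\cY^{\cX}$ and a query family
$\cQ\sse2^{\cY}$. It does not know the distribution $\cD$ on $\cX$ or the target
$h^*\in\cH$. In each round it sees a fresh $x\sim\cD$, selects $A\in\cQ$, and is
told $\indic{h^*(x)\in A}$. The selection may be randomized and may use
everything seen so far. At the end the learner outputs any function
$g\colon\cX\to\cY$, whose \emph{error} is $\Pr_{X\sim\cD}[g(X)\ne h^*(X)]$.

\begin{definition}[Sample complexity]
$\mQ(\cH;\eps,\delta)$ is the minimum number of rounds with which a single
learner can guarantee, for all $\cD$ and $h^*$, error at most $\eps$ with
probability at least $1-\delta$.
\end{definition}

Computation is unrestricted, and we make the usual measurability assumptions.
We write $\cH(x):=\{h(x):h\in\cH\}$.

\section{Combinatorial Dimension}\label{sec:dimension}

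We recall the query dimension and then state the growth bound needed for the
upper bound. Its proof is in Appendix~\ref{app:growth}.

\subsection{The query dimension}

A \emph{$\cQ$-decision tree} asks a query from $\cQ$ at each internal node and
branches on the response. For a tree $T$ and a set $C\sse\cY$, let $q_T(C)$ be
the number of leaves reached by labels of $C$. The \emph{refinement cost} of a
singleton is zero, and for $|C|\ge2$ it is
\[
  \rho_{\cQ}(C):=\inf_{T:\,q_T(C)\ge2}\ \depth(T)\,\frac{|C|-1}{q_T(C)-1}.
\]
A \emph{witness} is a nonempty set $W$ of label vectors that $\cH$ realizes on
distinct instances $x_1,\dots,x_k$. Its \emph{$i$-lines} are the sets
$\{u_i:u\in W,\ u_{-i}=v_{-i}\}$ for $v\in W$, where $v_{-i}$ omits the $i$th
coordinate.

\begin{definition}[Query dimension; \citealp{hms}]
The \emph{cost} of a witness $W$ is $\sum_{i=1}^k\min_C\rho_{\cQ}(C)$, where the
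$i$th minimum is over the $i$-lines $C$ of $W$. The query dimension
$D_{\cQ}(\cH)$ is the supremum of the costs of all witnesses.
\end{definition}

\begin{fact}[\citealp{hms}, Lemmas 5.3 and 5.5 and the proof of Lemma 5.8]
\label{fact:hms}
Every nonempty $C\sse\cY$ has $\rho_{\cQ}(C)\ge\log|C|$. If
$D_{\cQ}(\cH)\le D$, then for each $x$ we have $|\cH(x)|\le2^D$, and some
$\cQ$-decision tree of depth at most $D(1+\ln|\cH(x)|)$ sends the labels of
$\cH(x)$ to distinct leaves.
\end{fact}

\subsection{List dimensions and growth}

For an integer $\ell\ge1$, the \emph{$\ell$-DS dimension} $\DS_\ell(\cH)$ is the
largest number of coordinates of a witness all of whose lines have more than
$\ell$ labels. By Fact~\ref{fact:hms}, each coordinate of such a witness costs at
least $\log(\ell+1)$. Hence
\begin{equation}\label{eq:listds}
  \DS_\ell(\cH)\le\frac{D_{\cQ}(\cH)}{\log(\ell+1)}.
\end{equation}

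Let $f(n)$ be the largest number of label vectors that $\cH$ realizes on at most
$n$ instances. Following \citet{hms}, let $d_{\cQ}(\cH)$ be the VC dimension of
the \emph{response class}, which consists of the functions
$(x,A)\mapsto\indic{h(x)\in A}$ on $\cX\times\cQ$ for $h\in\cH$. Using
\eqref{eq:listds} for many list sizes at once, we bound both quantities with
only a doubly logarithmic dependence on $K$.

\begin{lemma}[Growth bound]\label{lem:growth}
Let $D\ge2$ and $2\le K\le2^D$ be integers such that $D_{\cQ}(\cH)\le D$ and
$|\cH(x)|\le K$ for all $x$. Then, for every $n\ge1$,
\[
  \log f(n)\le4n+3D+D\log\!\left(1+\frac{n\log K}{D}\right).
\]
Moreover, $d_{\cQ}(\cH)=O(D\log(1+\log K))=O(D\log D)$.
\end{lemma}

\section{Algorithm and Analysis}\label{sec:analysis}

We now state the two bounds for individual classes and prove them in turn.

\begin{theorem}[Upper bound]\label{thm:upper}
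Let $D\ge2$ and $2\le K\le2^D$ be integers such that $D_{\cQ}(\cH)\le D$ and
$|\cH(x)|\le K$ for all $x$. For all $\eps,\delta\in(0,1/2)$,
\[
  \mQ(\cH;\eps,\delta)
  =O\!\left(\frac{\Psi(D,K)+D\log K\,\log(1/\delta)}{\eps}\right).
\]
\end{theorem}

\begin{theorem}[Lower bound]\label{thm:lower}
There are absolute constants $c,D_0>0$ with the following property. Whenever
$D\ge D_0$ and $D^{100}\le K\le2^D$, there are a finite class $\cH$ with at most
$K$ labels and a query family $\cQ$ such that $D_{\cQ}(\cH)\le D$ and
\[
  \mQ(\cH;\eps,\delta)\ge\frac{c\,\Psi(D,K)}{\eps}
  \qquad\text{for all }0<\eps,\delta\le1/8.
\]
\end{theorem}

These statements imply Theorem~\ref{thm:main}. They also imply
Corollary~\ref{cor:cubic}, because Fact~\ref{fact:hms} always allows $K=2^D$ in
Theorem~\ref{thm:upper}, and $\Psi(D,2^D)=\Theta(D^3)$.

\subsection{Proof of the upper bound}\label{sec:upper}

If $\cQ$ is empty, every $\cH(x)$ is a singleton and there is nothing to learn.
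Otherwise put
\[
  \tau:=\lceil D(1+\ln K)\rceil,\qquad
  \ell:=\lceil D^{1/8}\rceil,\qquad b:=\ell+1.
\]
Then $\tau=O(D\log K)$ and $\log\tau=O(\log D)$. For each $x$, pad the tree of
Fact~\ref{fact:hms} to a complete binary tree $T_x$ of depth $\tau$. Mark each
leaf with the label of $\cH(x)$ that reaches it, or with an arbitrary label of
$\cH(x)$ if none does.

We identify a label $y$ with its response function $A\mapsto\indic{y\in A}$. For
a distribution $\lambda$ on $\cQ$ and functions $v,v'\colon\cQ\to\{0,1\}$, let
$\dis_\lambda(v,v'):=\Pr_{A\sim\lambda}[v(A)\ne v'(A)]$. This is a pseudometric,
and it is linear in $\lambda$.

The learner works in stages. A stage receives numbers $\alpha\in(0,1]$ and
$\eta\in(0,1/2)$, and a classifier $g$ of error at most $\alpha$ with
$g(x)\in\cH(x)$ for all $x$. Its goal is error $\alpha/2$. We write
$\xi:=\ln(1/\eta)$.

\paragraph{From detected mistakes to experts.}
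An \emph{expert} is a function $F$ that assigns to each $x$ a nonempty list
$F(x)\sse\cH(x)$ of at most $b$ labels.

\begin{lemma}[Building the experts]\label{lem:experts}
There is a number $N=O(D\log(2+\kappa)+\xi\log D)$ such that, in
$O(\tau(D/\log D+\xi)/\alpha)$ rounds, the learner can build a nonempty family
$\cF$ of at most $e^N$ experts. With probability at least $1-3\eta$, some
$F^*\in\cF$ satisfies
\begin{equation}\label{eq:goodexpert}
  \Pr_{X\sim\cD}[h^*(X)\notin F^*(X)]\le\alpha/8.
\end{equation}
\end{lemma}

\begin{proof}
Let $k\ge2\xi$ be a sample size at which the $\ell$-list learner of
Fact~\ref{fact:list} has miss probability at most $1/8$ with confidence
$1-\eta$. By \eqref{eq:listds} we can take $k=O(D/\log D+\xi)$. Draw the random
seed of this list learner once.

For $\lceil32\tau k/\alpha\rceil$ rounds, ask the query at a uniformly random
position on the path of $g(x)$ in $T_x$. \emph{Flag} the round if the response
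differs from that of $g(x)$, and store the instances of the first $66\tau k$
flagged rounds. Run the list learner on every stored subsequence of length $k$,
under every labeling of it that $\cH$ realizes. Turn each output into an expert
by intersecting its list at $x$ with $\cH(x)$ and adding $g(x)$. Let $\cF$
consist of these experts and the expert $x\mapsto\{g(x)\}$. Then
$\ln|\cF|\le N:=\ln(1+(66e\tau)^kf(k))$. Since
$k\log K/D=O(\kappa(1+\xi\log D/D))$, Lemma~\ref{lem:growth} gives
\[
  N=O\!\left(k\log D+D\log(2+\kappa)
       +D\log\Bigl(1+\frac{\xi\log D}{D}\Bigr)\right)
   =O\bigl(D\log(2+\kappa)+\xi\log D\bigr).
\]

Let $E:=\{x:g(x)\ne h^*(x)\}$. If $\cD(E)\le\alpha/8$, the expert
$x\mapsto\{g(x)\}$ satisfies \eqref{eq:goodexpert}, so assume otherwise. The
probability $p(x)$ of flagging a round at $x$ is zero outside $E$. On $E$ it is at
least $1/\tau$, since $g(x)$ and $h^*(x)$ reach different leaves. For the
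analysis only, \emph{keep} each flagged round independently with probability
$1/(\tau p(x))$. A round is then kept with probability $\cD(E)/\tau$. If the
rounds were continued indefinitely, the kept instances would be i.i.d.\ from
$\cD(\cdot\mid E)$. With probability at least $1-\eta$, the list learner run on
the first $k$ of them, correctly labeled, has miss probability at most $1/8$
under $\cD(\cdot\mid E)$. The corresponding expert satisfies
\eqref{eq:goodexpert}.

This expert belongs to $\cF$ if at least $k$ of the actual rounds are kept and at
most $66\tau k$ are flagged. The first count has mean at least $4k$, and the
second has mean at most $33\tau k$. By Chernoff's bound, each requirement fails
with probability at most $e^{-k/2}\le\eta$.
\end{proof}

\paragraph{The error-halving algorithm.}
The rest of a stage consists of $I$ phases. Its parameters are
\begin{equation}\label{eq:params}
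  \Lambda:=352b^2,\qquad
  I:=\lceil\Lambda\ln(4K)\rceil,\qquad
  n:=\left\lceil\frac{32\tau}{\alpha I}
       \Bigl(\frac{N}{\log b}+2\xi\Bigr)\right\rceil .
\end{equation}

\begin{algo}[One stage]\label{alg:stage}
Build $\cF$ by Lemma~\ref{lem:experts} and give every expert weight $1$. At each
$x$, set $w_1(x,g(x)):=3/4$, and set $w_1(x,y):=1/(4K)$ for the other labels
$y\in\cH(x)$. For $i=1,\dots,I$, do the following.
\begin{enumerate}
\item \emph{Majority path.} Let $\sigma_{i,x}(A)$ be a majority response to $A$
  among the labels of $\cH(x)$, weighted by $w_i(x,\cdot)$. Follow the responses
  $\sigma_{i,x}$ down $T_x$. Let $A_{i,1}(x),\dots,A_{i,\tau}(x)$ be the queries
  on this path, and let $g_i(x)$ be the mark of its leaf. The \emph{exit}
  $J_i(x,y)$ of a label $y$ is the first position on the path at which $y$ and
  $\sigma_{i,x}$ respond differently. If there is none, set $J_i(x,y):=1$.
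\item \emph{Test rounds.} In each of $n$ rounds, observe $x$, draw $j\in[\tau]$
  uniformly, and ask $A_{i,j}(x)$. If the response differs from that of
  $\sigma_{i,x}$, multiply by $b$ the weight of every expert $F$ whose list
  $F(x)$ contains a label with exit $j$.
\item \emph{Query distribution.} For a test round $t$ of this phase and any
  $x\in\cX$, define a distribution $q_{t,x}$ on $\cQ$ as follows. Draw $F$ in
  proportion to the weights just before round $t$, draw $y\in F(x)$ uniformly,
  and return $A_{i,J_i(x,y)}(x)$. Let $\lambda_{i,x}$ be the average of the $n$
  distributions $q_{t,x}$.
\item \emph{Response learning.} On fresh examples $x$, ask $A\sim\lambda_{i,x}$.
  Run the learner of Fact~\ref{fact:binary} for the response class, with
  accuracy $\alpha/\Lambda$ and failure probability $\eta/I$. Denote its output
  by $(x,A)\mapsto\hat r_{i,x}(A)$.
\item \emph{Label update.} For all $x$ and $y\in\cH(x)$, set
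  $w_{i+1}(x,y):=w_i(x,y)\bigl(1-\tfrac12\dis_{\lambda_{i,x}}(y,\hat r_{i,x})\bigr)$.
\end{enumerate}
Output the plurality vote of $g_1,\dots,g_I$.
\end{algo}

\paragraph{The majority is rarely wrong on the experts' queries.}
Number the test rounds $t=1,\dots,nI$. For a test round $t$ of phase $i$, put
\[
  s_t:=\E_{X\sim\cD}\bigl[\dis_{q_{t,X}}(\sigma_{i,X},h^*(X))\bigr].
\]
This number is determined by the history before round $t$. It will control the
growth of the experts' total weight.

\begin{lemma}\label{lem:surprise}
With probability at least $1-\eta$, we have $\sum_ts_t\le11nI\alpha/\Lambda$.
\end{lemma}

\begin{proof}
Define
\[
  z(x):=\sum_{i=1}^I\dis_{\lambda_{i,x}}(h^*(x),\hat r_{i,x}),
  \qquad
  \Delta(x):=\sum_{i=1}^I\dis_{\lambda_{i,x}}(\sigma_{i,x},h^*(x)),
\]
so that $\sum_ts_t=n\,\E\Delta(X)$. Given the earlier history, the examples in
Step~4 are i.i.d.\ and are labeled by a member of the response class. Hence all
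$I$ calls succeed with probability at least $1-\eta$, and then
$\E z(X)\le I\alpha/\Lambda$.

Fix $x$ and let $a_i:=\dis_{\lambda_{i,x}}(\sigma_{i,x},\hat r_{i,x})$. On a query
where $\hat r_{i,x}$ differs from the majority, it differs from labels holding at
least half the weight. The total label weight at $x$ starts at no more than $1$,
and phase $i$ therefore multiplies it by at most $1-a_i/4$. Since
$1-v/2\ge e^{-v}$ on $[0,1]$, the final weight of $h^*(x)$ is at least
$w_1(x,h^*(x))e^{-z(x)}$. Comparing the two bounds and using the triangle
inequality,
\begin{equation}\label{eq:wm}
  \Delta(x)\le\sum_ia_i+z(x)\le4\ln\frac1{w_1(x,h^*(x))}+5z(x).
\end{equation}

Suppose that $g(x)=h^*(x)$. If $z(x)\ge1$, then \eqref{eq:wm} gives
$\Delta(x)\le7z(x)$. If $z(x)<1$, the weight of $h^*(x)$ never falls below
$\frac34(1-z(x)/2)>\frac38$, while the other labels together have weight at most
$\frac14$. The majority then always responds as $h^*(x)$ does, and $\Delta(x)=0$.
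Thus every $x$ satisfies
\[
  \Delta(x)\le4\ln(4K)\,\indic{g(x)\ne h^*(x)}+7z(x).
\]
Taking expectations gives
$\E\Delta(X)\le4\alpha\ln(4K)+7I\alpha/\Lambda\le11I\alpha/\Lambda$.
\end{proof}

\paragraph{From expert weights to prediction error.}
If the classifiers $g_i$ often err, the accurate expert is rewarded often. The
preceding lemma limits how many rewards any expert can collect.

\begin{lemma}[Halving the error]\label{lem:stage}
Algorithm~\ref{alg:stage} uses $O((\Psi(D,K)+\xi D\log K)/\alpha)$ rounds. With
probability at least $1-6\eta$, its output has error at most $\alpha/2$.
\end{lemma}

\begin{proof}
Condition on a family $\cF$ containing an expert $F^*$ that satisfies
\eqref{eq:goodexpert}. Let $U_t$ be the total expert weight before test round
$t$, and let $U$ be the final total.

Consider a test round $t$ of phase $i$, at instance $x$. Let $\pi_j$ be the
probability that the label drawn in the definition of $q_{t,x}$ has exit $j$.
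Lists have at most $b$ labels, so the experts that list a label with exit $j$
have total weight at most $b\pi_jU_t$. If position $j$ is drawn and the response
contradicts $\sigma_{i,x}$, the total weight grows by at most $b^2\pi_jU_t$. The
sum of $\pi_j$ over the positions where $h^*(x)$ contradicts $\sigma_{i,x}$ equals
$\dis_{q_{t,x}}(\sigma_{i,x},h^*(x))$. Averaging over $j$ and $x$,
\[
  \E[U_{t+1}\mid\text{history}]\le U_t\,(1+b^2s_t/\tau).
\]
Hence $U\exp(-\frac{b^2}{\tau}\sum_ts_t)$ has mean at most $e^N$. By Markov's
inequality, with probability at least $1-\eta$,
\begin{equation}\label{eq:total}
  \ln U\le N+\xi+\frac{b^2}{\tau}\sum_ts_t.
\end{equation}

Let $Z$ count the rounds in which the weight of $F^*$ is multiplied, so that
$b^Z\le U$. Put
\[
  p_i:=\Pr_{X\sim\cD}\bigl[h^*(X)\in F^*(X)\text{ and }g_i(X)\ne h^*(X)\bigr].
\]
If $g_i(x)\ne h^*(x)$, then $h^*(x)$ leaves the majority path, and it contradicts
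$\sigma_{i,x}$ at its exit. If also $h^*(x)\in F^*(x)$, then drawing that position
rewards $F^*$. So each test round of phase $i$ increases $Z$ with conditional
probability at least $p_i/\tau$. Since $1-p_i/(2\tau)\le e^{-p_i/(2\tau)}$, the
variable $2^{-Z}\exp(\frac n{2\tau}\sum_ip_i)$ has mean at most $1$. With
probability at least $1-\eta$, therefore,
\begin{equation}\label{eq:rewards}
  \frac{n}{2\tau}\sum_ip_i\le Z\ln2+\xi\le\frac{\ln U}{\log b}+\xi.
\end{equation}
Combining \eqref{eq:total}, \eqref{eq:rewards}, Lemma~\ref{lem:surprise} and
\eqref{eq:params}, and using $\log b\ge1$, we obtain
\[
  \frac1I\sum_ip_i
  \le\frac{2\tau}{nI}\Bigl(\frac N{\log b}+2\xi\Bigr)
     +\frac{22b^2\alpha}{\Lambda}
  \le\frac\alpha{16}+\frac\alpha{16}.
\]
Wherever the plurality vote errs, at least half of the $g_i$ err. Its error is
thus at most $\alpha/8+\frac2I\sum_ip_i\le3\alpha/8$. The failure probabilities,
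including that of Lemma~\ref{lem:experts}, add up to $6\eta$.

It remains to count rounds. Since $\log b\ge\frac18\log D$, building $\cF$ and
running Step~2 take
\[
  O\!\left(\frac\tau\alpha\Bigl(\frac{D\log(2+\kappa)}{\log D}+\xi\Bigr)+I\right)
  =O\!\left(\frac{\Psi(D,K)+\xi D\log K}{\alpha}\right)
\]
rounds. We have $I\Lambda=O(b^4\log K)=O(\sqrt D\log K)$ and $\log I=O(\log D)$.
By Lemma~\ref{lem:growth}, Step~4 takes in total
\[
  O\!\left(\frac{I\Lambda}{\alpha}\bigl(d_{\cQ}(\cH)+\log I+\xi\bigr)\right)
  =O\!\left(\frac{\sqrt D\log K\,(D\log D+\xi)}{\alpha}\right)
\]
rounds. This is within the same bound, because $\Psi(D,K)\ge D^2\log K/\log D$.
\end{proof}

\paragraph{Completing the proof.}
The costs of successive stages grow geometrically, so the last ones dominate.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $S:=\lceil\log(1/\eps)\rceil$ and start from any $g\in\cH$. For
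$a=0,\dots,S-1$, run Algorithm~\ref{alg:stage} with $\alpha=2^{-a}$ and
$\eta=2^{a-S}\delta/6$, and replace $g$ by the output. The condition
$g(x)\in\cH(x)$ is preserved. By Lemma~\ref{lem:stage}, the final error is at most
$2^{-S}\le\eps$, except with probability $\sum_a2^{a-S}\delta\le\delta$. The number
of rounds is
\[
  O\!\left(\sum_{a=0}^{S-1}2^a\Bigl(\Psi(D,K)
     +D\log K\,\bigl(S-a+\log(6/\delta)\bigr)\Bigr)\right).
\]
Since $\sum_a2^a(S-a)\le2^{S+1}=O(1/\eps)$, this is the stated bound.
\end{proof}

\subsection{Proof of the lower bound}\label{sec:lower}

We construct the class, bound its query dimension (Lemmas~\ref{lem:single}
and~\ref{lem:multi}), and show that its responses look like coin flips
(Lemma~\ref{lem:coins}). The notation here is independent of
Section~\ref{sec:upper}. We assume throughout that $D$ is sufficiently large.

\paragraph{Parameters.}
Let $n$ be the largest power of two not exceeding $D/64$. Let $L$ be the largest
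power of two not exceeding $\min\{n/100,(\log K)/3\}$. Set
\[
  b_0:=\log(nL),\qquad \gamma:=2^{-b_0}=\frac1{nL},\qquad
  b_r:=\frac{L}{2^{r-1}}\quad(1\le r\le s),
\]
where $s$ is the largest integer with $L/2^{s-1}\ge b_0$. Since $K\ge D^{100}$, we
have $L\ge16\log D\ge8b_0$. Consequently
\[
  4\le s\le b_0,\qquad 2^L\ge n^8,\qquad
  \bar b:=b_0+b_1+\dots+b_s\le2L.
\]
Finally, put
\[
  R:=\frac{sn}{4b_0}\le\frac n4,\qquad
  m_0:=\left\lfloor\frac{R}{100\gamma}\right\rfloor
      =\left\lfloor\frac{sn^2L}{400b_0}\right\rfloor\le n^3.
\]
Because $\log K\le D$, we have $L=\Omega(\log K)$. Hence $L/b_0=\Omega(\kappa)$ and
$s=\Omega(\log(2+\kappa))$, which gives
\begin{equation}\label{eq:m0}
  m_0=\Omega(\Psi(D,K)).
\end{equation}

\paragraph{The instances.}
A \emph{secret} is a vector $\theta=(\theta_1,\dots,\theta_s)\in(\F_2^n)^s$, and we
call $\theta_r$ its $r$th \emph{block}. Let $\cX_0$ be a set of $2^{17L}$
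instances. Each $x\in\cX_0$ is given a matrix $M_0^x\in\F_2^{b_0\times sn}$ and
matrices $M_r^x\in\F_2^{b_r\times n}$ for $r\in[s]$. They define the linear map
\[
  \Phi_x(\theta):=(M_0^x\theta,\ M_1^x\theta_1,\ \dots,\ M_s^x\theta_s)
  \in\F_2^{\bar b}.
\]

\begin{lemma}\label{lem:matrices}
The matrices can be chosen so that the following hold.
\begin{enumerate}[(i)]
\item If every block of $\theta$ is nonzero, then $\Phi_x(\theta)=0$ for at most a
  $2^{-\bar b}+2^{-8L}$ fraction of $x\in\cX_0$.
\item For each $r\in[s]$ and any $2n/b_r$ distinct instances, the common kernel of
  their matrices $M_r^x$ has dimension less than $t_r:=35L/b_r$.
\item For each $r\in[s]$ and any $p\le R$ distinct instances, stacking their
  matrices $M_0^x$ and deleting the columns of block $r$ leaves a matrix of rank
  at least $pb_0-n/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose all entries independently and uniformly. In (i), the event
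$\Phi_x(\theta)=0$ has probability $2^{-\bar b}$ for each $x$. By Hoeffding's
inequality and a union bound over $\theta$, property (i) fails with probability at
most $2^{sn}\exp(-2^{L+1})$.

For (ii), fix $r$. There are at most $2^{34Ln/b_r}$ sets of instances and at most
$2^{nt_r}$ tuples of $t_r$ linearly independent vectors. The $2n$ rows belonging
to a given set annihilate a given tuple with probability $2^{-2nt_r}$. The product
of these three numbers is $2^{-Ln/b_r}\le2^{-n}$, so (ii) fails with probability at
most $s2^{-n}$.

If (iii) fails, some $n/2$ rows of the stacked matrix lie in the span of its other
rows. The matrix has at most $sn/4$ rows and $(s-1)n\ge3sn/4$ columns. For a fixed
choice of rows this event therefore has probability at most $(2^{-sn/2})^{n/2}$.
There are at most $s\,2^{18LR}\,2^{sn/4}$ choices of the block, the instances and
the rows, and $18LR\le n^2/20$.

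All three failure probabilities tend to zero as $D$ grows, uniformly in $K$.
\end{proof}

Fix such matrices. Note that $\sum_rt_r\le35\cdot2^s\le70L\le n$.

\paragraph{The labels and the class.}
Divide the $nL$ vectors $u\in\F_2^{b_0}$ into $L$ \emph{levels} of $n$ vectors each,
and write $a(u)\in[L]$ for the level of $u$. Define a map on $\F_2^{\bar b}$ by
\[
  \pi(u,v_1,v_2,\dots,v_s):=
  (u,\ \text{the first $a(u)$ bits of }v_1,\ v_2,\dots,v_s).
\]
Let $\cY_0$ be its image, and let $\mu$ be the image of the uniform distribution.
The \emph{bucket} $B_u$ is the set of elements of $\cY_0$ with first entry $u$. It
has $2^{a(u)+b_2+\dots+b_s}$ elements, all of equal mass, and $\mu(B_u)=\gamma$.
Thus all levels have the same mass, and each has twice as many elements as the
one before.

The label space is $\cY:=[2^L]\times\cY_0$, and the first component of a label is
its \emph{key}. We have $|\cY|\le2^{3L}\le K$. The instance space consists of
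$\cX_0$ and one further point $x_0$. The class $\cH$ contains, for each key $j$ and
secret $\theta$, the hypothesis
\[
  h_{j,\theta}(x):=\bigl(j,\pi(\Phi_x(\theta))\bigr),\qquad x\in\cX_0.
\]
All hypotheses give the same fixed label to $x_0$.

\paragraph{The queries.}
For $A\sse\cY_0$, put
\[
  \beta_u(A):=\frac{|A\cap B_u|}{|B_u|},\qquad
  \|A\|:=\sum_u\sqrt{\beta_u(A)}.
\]
Then $\mu(A)=\gamma\sum_u\beta_u(A)\le\gamma\|A\|$. For $A\sse\cY$ and a key $j$,
write $A_j:=\{y:(j,y)\in A\}$. The family $\cQ$ contains two kinds of sets
$A\sse\cY$:
\begin{itemize}
\item \emph{flat} queries, for which $\mu(A_j)=\gamma$ and $\|A_j\|\le2$ for every
  key $j$;
\item \emph{keyed} queries, which are the nonempty subsets of $\{j\}\times\cY_0$ for
  a single key $j$.
\end{itemize}

\paragraph{Bounding the query dimension.}
Flat queries handle witnesses on one instance, and keyed queries handle the rest.

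\begin{lemma}\label{lem:single}
Every nonempty $C\sse\cY$ has $\rho_{\cQ}(C)\le61n$.
\end{lemma}

\begin{proof}
Call $A\sse\cY$ \emph{light} if $\|A_j\|\le1$ for all $j$. Subsets of light sets are
light. We first show that a light set $A$ is the intersection of two flat queries.
Take a bucket $B$ of level $L$. Every $\mu$-mass is an integer multiple of the mass
of one element of $B$, and $0\le\gamma-\mu(A_j)\le\mu(B\setminus A_j)$. We can
therefore add elements of $B$ to each $A_j$ until its mass is exactly $\gamma$. This
raises $\|A_j\|$ by at most one, so the result is flat. Doing so with two different
buckets gives two flat queries whose intersection is $A$.

Next we cover half of $C$ by $15n$ light sets. It suffices to cover half of each
nonempty $C_j$ by $15n$ sets with $\|\cdot\|\le1$, since sets for different keys can
be combined. Discard the levels of $\cY_0$ that have at most $|C_j|/4$ elements.
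Together they have fewer than $|C_j|/2$ elements. Number the remaining levels
$i=0,1,\dots$ in increasing order. The $i$th has more than $2^i|C_j|/4$ elements, so
the average of $\beta_u(C_j)$ over its $n$ buckets is at most $4\cdot2^{-i}$. By
concavity of the square root, the part $C_j'$ of $C_j$ in these levels satisfies
\[
  \|C_j'\|\le\sum_{i\ge0}2n\,2^{-i/2}\le7n.
\]
Start with the pieces $C_j'\cap B_u$, each of which has $\|\cdot\|\le1$. Merge two
pieces whenever both have $\|\cdot\|\le1/2$. The values add, because the pieces lie
in disjoint sets of buckets. At most $14n+1\le15n$ pieces remain, as required.

Now assume $|C|\ge2$, and test the $15n$ light sets in order. After the first
positive answer, identify the label by binary search in that set, using at most $3L$
more light sets. Replacing each test by two flat queries gives a $\cQ$-decision tree
$T$ of depth at most $30n+6L$. Each covered label has a leaf to itself, and any
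uncovered labels of $C$ reach at least one further leaf. Hence
$q_T(C)-1\ge(|C|-1)/2$, and $\rho_{\cQ}(C)\le60n+12L\le61n$.
\end{proof}

\begin{lemma}\label{lem:multi}
$D_{\cQ}(\cH)\le61n\le D$.
\end{lemma}

\begin{proof}
Deleting $x_0$ from a witness does not change its cost, and Lemma~\ref{lem:single}
covers witnesses on one instance. Let $W$ be a witness on at least two instances of
$\cX_0$, and let $n_i$ be the size of its smallest $i$-line. The key can be read at
any coordinate, so the labels on a line $C$ share a key. Binary search with keyed
queries gives $\rho_{\cQ}(C)\le\lceil\log|C|\rceil\le2\log|C|$. The cost of $W$ is
therefore at most $2\sum_i\log n_i$.

Split the coordinates into sets $P$ and $P'$ whose sizes differ by at most one. We
will show that $\sum_{i\in P}\log n_i\le14n$. The same argument applies to $P'$, so
the cost of $W$ is at most $56n$.

Put $k:=|P'|\ge1$, so that $|P|\le2k$. Fix a vector of $W$, and let $W'$ consist of
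the vectors of $W$ that agree with it on $P'$. For $i\in P$, every $i$-line of $W'$
is an $i$-line of $W$. This remains true after fixing further coordinates other than
$i$. Fixing the coordinates of $P$ one at a time thus shows that
$|W'|\ge\prod_{i\in P}n_i$.

It remains to encode the vectors of $W'$ with $14n$ bits. They share a key, and we
choose for each a secret $\theta$ that realizes it. Call a block $r\ge2$ \emph{long}
if $b_r\ge2n/k$, and \emph{short} otherwise. Record the following data.
\begin{itemize}
\item The block $\theta_1$. This takes $n$ bits.
\item Every long block $\theta_r$. The values $M_r^x\theta_r$ at the $k\ge2n/b_r$
  instances of $P'$ are fixed. By Lemma~\ref{lem:matrices}(ii), $\theta_r$ lies in a
  fixed set of size at most $2^{t_r}$. This takes at most $\sum_rt_r\le n$ bits.
\item For every short block, the values $M_r^x\theta_r$ at the instances of $P$. The
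  lengths $b_r$ of the short blocks sum to at most $4n/k$, so this takes at most
  $8n$ bits.
\item If there is a short block, the values $M_0^x\theta$ at the instances of $P$. In
  that case $b_0\le b_s<2n/k$, so this takes at most $4n$ bits.
\end{itemize}
If there is no short block, all of $\theta$ has been recorded. In either case the
record determines the labels on $P$, and so $|W'|\le2^{14n}$.
\end{proof}

\paragraph{Flat queries return coin flips.}
The constraint $\|A\|\le2$ means that, on average, a positive response reveals its
bucket and only a constant number of further bits. The buckets say little about any
single block. As long as every block is uncertain, the label of a fresh instance is
still distributed almost exactly as $\mu$.

\begin{lemma}\label{lem:coins}
Let $\theta$ be a uniformly random secret. In each of $m_0$ rounds, a deterministic
procedure sees a fresh uniform $x_t\in\cX_0$, adaptively chooses $A_t\sse\cY_0$ with
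$\mu(A_t)=\gamma$ and $\|A_t\|\le2$, and is told whether
$\pi(\Phi_{x_t}(\theta))\in A_t$. The sequence of instances and responses is within
total variation distance $1/10$ of a sequence of mutually independent uniform
instances and Bernoulli$(\gamma)$ responses.
\end{lemma}

\begin{proof}
We enlarge the record by noting the bucket after each positive response. The
\emph{outcome} $O_t$ of round $t$ is the set containing $\pi(\Phi_{x_t}(\theta))$ in
the partition of $\cY_0$ into $\cY_0\setminus A_t$ and the nonempty sets
$A_t\cap B_u$. Define a reference law $\mathbf P_0$ on histories by drawing uniform
instances and choosing each outcome $O$ with probability $\mu(O)$. Under
$\mathbf P_0$, the instances and responses have the product law in the statement.
It suffices to compare the real law of the history with $\mathbf P_0$.

For a history of length $t$, let $S_t$ be the set of secrets consistent with it, and
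let $p_t$ be its number of positive responses. Put
\[
  w_t:=\prod_{i\le t}\mu(O_i),\qquad
  G_t:=\log\frac{\gamma^{p_t}}{w_t},\qquad
  Z_t:=\frac{|S_t|}{2^{sn}w_t}.
\]
Then $Z_t$ is the likelihood ratio of the real law to $\mathbf P_0$, and $Z_0=1$.

A negative response increases $G_t$ by $\log\frac1{1-\gamma}$. A positive response in
bucket $u$ increases it by $\log(1/\beta_u)\ge0$, where $\beta_u$ is the density of
the current query in $B_u$. These densities sum to one, so Jensen's inequality gives
\[
  \sum_u\beta_u\log\frac1{\beta_u}\le2\log\sum_u\sqrt{\beta_u}\le2.
\]
Under $\mathbf P_0$, the expected increase in a round is therefore at most
$\gamma\log e+2\gamma\le4\gamma$. Hence $G_{m_0}$ has mean at most $R/25\le n/100$,
and $p_{m_0}$ has mean at most $R/100$.

Call a history \emph{typical} if its instances are distinct, $p_t\le R$ and
$G_t\le n/4$. Prefixes of typical histories are typical. By Markov's inequality and a
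union bound, the full history is typical with $\mathbf P_0$-probability at least
$0.95-m_0^22^{-17L}$.

Fix a typical history of length $t<m_0$ with $Z_t\ge1/2$. Its positive outcomes
prescribe $M_0^x\theta$ at $p_t$ distinct instances. By
Lemma~\ref{lem:matrices}(iii), the number of secrets in $S_t$ with a given value of a
given block is at most
\[
  2^{(s-1)n-p_tb_0+n/2}
  =2^{sn}\gamma^{p_t}2^{-n/2}
  =\frac{2^{G_t-n/2}}{Z_t}\,|S_t|
  \le2^{1-n/4}\,|S_t|.
\]
Two independent uniform elements $\theta,\theta'$ of $S_t$ thus agree on some block
with probability at most $s2^{1-n/4}\le2^{-8L}$. Let $\nu_x$ be the law of
$\Phi_x(\theta)$ for uniform $\theta\in S_t$. Applying Lemma~\ref{lem:matrices}(i) to
$\theta-\theta'$, we find that for uniform $x\in\cX_0$,
\[
  \E_x\sum_{z}\bigl(\nu_x(z)-2^{-\bar b}\bigr)^2
  =\Pr\bigl[\Phi_x(\theta-\theta')=0\bigr]-2^{-\bar b}
  \le2^{1-8L}.
\]
If $\nu_x(z)<(1-2^{-L})2^{-\bar b}$ for some $z$, then the sum of squares exceeds
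$2^{-2L-2\bar b}\ge2^{-6L}$. This happens for at most a $2^{1-2L}$ fraction of the
instances. If $x_{t+1}$ is any other instance, then every outcome $O$ is consistent
with at least a $(1-2^{-L})\mu(O)$ fraction of $S_t$. In that case
$Z_{t+1}\ge(1-2^{-L})Z_t$.

Since $m_0\le n^3$ and $2^L\ge n^8$, we have $(1-2^{-L})^{m_0}\ge0.99$. Induction on
$t$ and a union bound now give $Z_{m_0}\ge0.99$ with $\mathbf P_0$-probability at least
\[
  0.95-m_0^22^{-17L}-m_02^{1-2L}\ge0.94.
\]
The total variation distance is the $\mathbf P_0$-mean of $\max\{0,1-Z_{m_0}\}$, which
is at most $0.07$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
By Lemma~\ref{lem:multi} and \eqref{eq:m0}, it suffices to rule out an
$(\eps,1/8)$-learner that uses at most $m_0/(40\eps)$ rounds. Suppose there is one.
Give $x_0$ mass $1-4\eps$, spread the remaining mass uniformly over $\cX_0$, and draw
the target $h_{j,\theta}$ with $j$ and $\theta$ uniform and independent.

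A classifier of error at most $\eps$ is correct on at least three quarters of $\cX_0$,
so its most frequent key there is $j$. By Markov's inequality, more than $m_0$ rounds
fall in $\cX_0$ with probability at most $1/10$. Rounds at $x_0$ can be simulated
without knowing the target. We thus obtain a procedure that runs for $m_0$ rounds on
uniform instances from $\cX_0$ and guesses $j$ with probability at least
$7/8-1/10>3/4$. Fixing its randomness suitably, we may assume it is deterministic.

Modify this procedure as follows. Whenever it would ask a keyed query, write down the
key of that query, ask a fixed flat query in its place, and continue as if the
response were negative. At the end, write down the guessed key as well. The original
and modified runs coincide until a keyed query with key $j$ is attempted. So the
modified procedure writes down $j$ with probability greater than $3/4$.

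Its list of at most $m_0+1$ keys is a fixed function of the instances and responses.
Given $j$, each of its queries $A$ asks whether $\pi(\Phi_x(\theta))\in A_j$, so
Lemma~\ref{lem:coins} applies. The instances and responses are therefore within total
variation distance $1/10$ of a law that does not depend on $j$. Averaging over $j$, the
list contains $j$ with probability at most $1/10+(m_0+1)2^{-L}<1/5$. This is a
contradiction.
\end{proof}

\section{Discussion}

We have determined the best sample-complexity bound that can be stated in terms of the
query dimension and the number of labels, for $K\ge D^{100}$ and for failure
probabilities down to $(2+\kappa)^{-D/\log D}$. In terms of the dimension alone the
bound is cubic, and it is tight for $2^{-D}\le\delta\le1/8$. These are worst-case
statements, and particular query families, such as singletons or the balanced families
of \citet{hms}, are easier. We have not tried to optimize the exponent $100$, and we do
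not determine the rate for smaller $K$. We also leave open whether the term
$D\log K\log(1/\delta)/\eps$ is needed when $\delta$ is so small that it dominates.

\appendix

\section{Learning-Theoretic Background}\label{app:background}

Besides Fact~\ref{fact:hms}, the upper bound uses three results from the literature.
The first two concern fully labeled i.i.d.\ samples. They hold for every instance
distribution, every target in the class, and all $\eps,\delta\in(0,1/2)$.

\begin{fact}[Binary learning; \citealp{hanneke}]\label{fact:binary}
A binary class of VC dimension $d$ has a learner that uses $O((d+\log(1/\delta))/\eps)$
examples and has error at most $\eps$ with probability at least $1-\delta$.
\end{fact}

\begin{fact}[List learning; \citealp{pab}]\label{fact:list}
For every $\ell\ge1$, a class $\cH$ has a randomized learner that uses
$O((\DS_\ell(\cH)+\log(1/\delta))/\eps)$ examples and outputs a list of at most $\ell$
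labels for each instance. With probability at least $1-\delta$, its miss probability,
the chance that the target's label at a fresh instance is not on the list, is at most
$\eps$. The implicit constant does not depend on $\ell$.
\end{fact}

The third result is established in the proof of Theorem~2.1 of \citet{sauer}, and
\citet{pab} states it separately as the Spanning Lemma. We identify $\cY$ with
$\{1,\dots,|\cY|\}$.

\begin{fact}[Spanning lemma]\label{fact:span}
Let $V\sse\cY^n$ have $\ell$-DS dimension at most $k$. Then the real functions on $V$
are spanned by the monomials $z_1^{a_1}\cdots z_n^{a_n}$ in which at most $k$ exponents
are $\ell$ or larger.
\end{fact}

\section{Proofs for the Combinatorial Dimension}\label{app:growth}

\begin{proof}[Proof of Lemma~\ref{lem:growth}]
We first show that
\begin{equation}\label{eq:recursion}
  f(n)\le\binom nk\,\ell^{\,n-k}f(k)
  \qquad\text{whenever }\DS_\ell(\cH)\le k\le n.
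\end{equation}
Let $V$ be the restriction of $\cH$ to $n'\le n$ distinct instances. If $n'\le k$, then
$|V|\le f(k)$. Otherwise, each monomial in Fact~\ref{fact:span} is the product of a
function of some $k$ coordinates and a monomial in the remaining coordinates with all
exponents below $\ell$. For a fixed set of $k$ coordinates, such products span a space
of functions on $V$ of dimension at most $f(k)\ell^{\,n'-k}$. The space of all functions
on $V$ has dimension $|V|$, and \eqref{eq:recursion} follows.

Given $k\ge1$, take $\ell:=\lfloor2^{D/k}\rfloor$. Then $\log(\ell+1)>D/k$, so
$\DS_\ell(\cH)\le k$ by \eqref{eq:listds}. Thus \eqref{eq:recursion} yields
\begin{equation}\label{eq:doubling}
  \log f(2k)\le\log f(k)+2k+D.
\end{equation}
Put $k_0:=\lceil D/\log K\rceil$. Then $\log f(k_0)\le k_0\log K\le2D$, which proves the
first claim for $n\le k_0$. For $n>k_0$, apply \eqref{eq:doubling} a total of
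$a:=\lceil\log(n/k_0)\rceil$ times, starting from $k_0$. Since $n\le2^ak_0\le2n$,
\[
  \log f(n)\le2D+4n+aD\le4n+3D+D\log\frac{n\log K}{D}.
\]

For the second claim, suppose that the response class shatters $q\ge D$ pairs. The
responses on them are determined by the labels of at most $q$ instances, so
$2^q\le f(q)$. Taking $\ell=1$ and $k=D$ in \eqref{eq:recursion} gives
$f(q)\le(eq/D)^Df(D)$. By the first claim with $n=D$,
\[
  \frac qD\le\log\frac{eq}{D}+7+\log(1+\log K).
\]
Hence $q=O(D\log(1+\log K))$. This is $O(D\log D)$ because $\log K\le D$.
\end{proof}

\end{document}
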